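# Ridge Approximation of Typical Polynomials: The Exact Order, Uniformly in Dimension, Degree and Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be uniformly distributed on the unit sphere of the space of polynomials of degree at most $s$ in $L_2(B^d)$, and put $\kappa=\min(d,s)$. We prove that the number of real ridge functions, with arbitrary directions and profiles, needed to approximate $f$ within $\varepsilon$ with probability $1/2$ has the order
$$\binom{s+d}{d}\Big/\Big(\frac sd+d+\frac{d\log\kappa}{\log(1/\varepsilon)}\Big).$$
The constants are absolute, for all $d,s\ge2$ and $0<\varepsilon\le1/2$. Thus counting parameters gives the wrong order in high dimension and degree. The same order suffices for every polynomial of norm one if $\varepsilon\le1/(1+\log\kappa)$. For larger $\varepsilon$ it suffices up to a doubly logarithmic factor in $\kappa$. We also find the limiting error when $d,s\to\infty$ with $s=o(d^2\log d)$, provided that the $\ell_2$ norm of the norms of the summands is restricted to be at most $K$, where $K\to\infty$ and $\log\log K=o(\log\kappa)$. It obeys Shannon's rate–distortion law, with $\frac d2\log\kappa$ nats for each ridge function.

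## 1. INTRODUCTION

Let $L_2=L_2(B^d)$ be the space of real square-integrable functions on the unit ball of $\mathbb R^d$, with normalized Lebesgue measure. We study approximation by the manifold
$$M_n=\Big\{\sum_{i=1}^n h_i:\ h_i(x)=g_i(a_i\cdot x),\ a_i\in S^{d-1},\ h_i\in L_2\Big\}.$$
It contains every network with one hidden layer of $n$ units and a continuous activation function.

Maiorov [14] proved that the distance from a Sobolev class of smoothness $r$ to $M_n$ has the order $n^{-r/(d-1)}$. Other norms are treated in [8, 10]. Maiorov, Meir and Ratsaby [15] equipped a Besov-type class $\mathcal B^r$ with a uniform measure and showed that the same order holds outside a set of exponentially small measure. This order is attained by polynomials, and hence by fixed directions. So the freedom to choose directions appears to be of no use for a typical function.

The constants in these theorems depend on $d$ in an unspecified way, while the interest in ridge functions comes largely from problems with large $d$. We ask how many ridge functions a typical function needs when no constant may depend on the dimension, and whether the worst function needs more. The measure of [15] is a product of uniform measures on balls of polynomials, so the question comes down to one about polynomials.

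Let $\mathcal P_s$ be the space of polynomials of degree at most $s$, and let $D=\binom{s+d}d$ be its dimension. Exact representation requires at most $D/(1+s/d)$ ridge functions; see [3] for a refinement. By the theorem of Blekherman and Teitler [4] on real Waring rank, $O(D/d)$ also suffice. Recent work on maximal rank is in [5]. The count $D/d$ is what the number of parameters suggests. It is also the scale at which linearized networks fit polynomials of fixed degree [9]. Lower bounds based on the theorem of Warren [20], or on covering numbers of algebraic sets [22], fall short of this count by a logarithm of the degree.

We show that the logarithm is really present. At a fixed accuracy, the number of ridge functions needed for a typical polynomial has the order
$$\frac{D}{s/d+d\log\min(d,s)}.$$
Free directions therefore save a factor of order $d\log s$ over fixed ones if $s\le d$. They save a factor of order $d^2(\log d)/s$ if $d\le s\le d^2\log d$. The behavior described in [14, 15] sets in only when the degree reaches $d^2\log d$.

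For a single term, the logarithm is familiar from the ground state of spherical spin glasses [1] and from spiked tensor models [16]. The difficulty is to gain it once for each of a very large number of terms. For a dictionary of independent Gaussian vectors this can be done by using a fresh part of the dictionary at each step, as in sparse regression codes [19]. Our dictionary is deterministic, and a greedy residual is no longer Gaussian. We use instead a recursion for the expected error of *best* approximation. In this recursion homogeneity evaluates the low-order Hermite terms exactly, and the Poincaré inequality controls the rest.

The paper has three main results.

1. Theorem 1 gives the order for a typical polynomial, with absolute constants and no restriction on the ridge functions.
2. Theorem 2 gives the same upper bound for every polynomial if $\varepsilon\le1/(1+\log\kappa)$, where $\kappa=\min(d,s)$. For larger $\varepsilon$ it loses at most a factor $O(\log(2+\log\kappa))$.
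3. Theorem 3 gives the exact limiting error for $s=o(d^2\log d)$, when the norms of the summands are bounded in $\ell_2$ by a quantity $K\to\infty$ with $K\le\exp(\kappa^{o(1)})$.

We do not know whether the loss in Theorem 2 or the upper restriction on $K$ in Theorem 3 is necessary. Without that restriction, and for $s\le d$, we determine the asymptotic constant within a factor of two.

## 2. PRELIMINARIES

Throughout, $d,s\ge2$, $\kappa=\min(d,s)$ and $L=\log\kappa$. The letters $c,C$ denote positive constants, and $\kappa_0$ denotes a sufficiently large constant. They are absolute unless a dependence is indicated.

Let $V_j$ be the orthogonal complement of $\mathcal P_{j-1}$ in $\mathcal P_j$, and set
$$m_j=\dim V_j=\binom{j+d-1}{d-1},\qquad \Phi_s=\bigoplus_{s/2<j\le s}V_j .$$
Then $D=m_s(1+s/d)$. From $D=\prod_{i=1}^d(1+s/i)$ we obtain
$$\dim\mathcal P_{\lfloor s/2\rfloor}\le\min\{1/2,(3/4)^\kappa\}\,D.\tag{1}$$
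Since $m_{j-1}/m_j\le s/(s+d-1)$ for $j\le s$, summing a geometric series gives
$$\sum_{j\le s}\min(n,m_j)\le\sum_{j\le s}\sqrt{nm_j}\le4D\sqrt{n/m_s}.\tag{2}$$

**Ridge polynomials.** Let $\rho_{j,d}=C_j^{d/2}/C_j^{d/2}(1)$ be the normalized Gegenbauer polynomial. Its classical properties can be found in [18]. In particular,
$$\rho_{j,d}'=A_{j,d}\,\rho_{j-1,d+2},\qquad A_{j,d}=\frac{j(j+d)}{d+1}.$$
Let $Z_a=Z_a^j$ be the function $\rho_{j,d}(a\cdot x)$ divided by its norm in $L_2$. Unless stated otherwise, random directions are independent and uniform on $S^{d-1}$. It is known [17, 21] that $Z_a\in V_j$ and
$$\langle Z_a,Z_b\rangle=\rho_{j,d}(a\cdot b),\qquad \mathbb E\,Z_a\otimes Z_a=I/m_j\ \text{ on }V_j.\tag{3}$$
Moreover, $f\mapsto\sqrt{m_j}\langle f,Z_a\rangle$ maps $V_j$ isometrically onto the sum of the spaces of spherical harmonics of degrees $j,j-2,\dots$. We use this map to speak of the harmonic components of $f\in V_j$. Let $\Lambda$ be the operator on $V_j$ corresponding to $-\Delta_S$, where $\Delta_S$ is the spherical Laplacian. Its eigenvalues are $\lambda_l=l(l+d-2)$, and $\Lambda Z_a=-\Delta_SZ_a$.

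A ridge function with direction $a$ has an expansion $\sum_jc_jZ_a^j$. Therefore the orthogonal projection onto any sum of the spaces $V_j$ maps $M_n$ into itself.

The space $\mathcal P_s$ is spanned by ridge polynomials in $m_s$ fixed directions. Taking leading terms identifies $V_j$ with the forms of degree $j$, and $Z_a$ with a multiple of $(a\cdot x)^j$. By [4, Corollary 9], a real form of degree $j\ge3$ is a linear combination of at most $2\lceil m_j/d\rceil+2\le6m_j/d$ real powers $(a\cdot x)^j$. The last bound is clear for $j=1,2$. Hence
$$\mathcal P_s\subset M_n\quad\text{if } n\ge\min\{m_s,6D/d\},\ \text{ in particular if } n\ge\frac{7D}{s/d+d}.\tag{4}$$
By (1), it follows also that
$$\mathcal P_{\lfloor s/2\rfloor}\subset M_n\quad\text{if } n\ge\frac{CD}{s/d+dL}.\tag{5}$$

We need one inequality for $\rho_{j,d}$. If $j\ge1$ and $t$ is at least the largest zero of $\rho_{j,d}$, possibly with $t>1$, then
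$$0\le\rho_{j,d}(t)\le t^{A_{j,d}}.\tag{6}$$
Indeed, $\rho_{j,d}(t)=t^\iota\prod_i(t^2-t_i^2)/(1-t_i^2)$, where $\iota\in\{0,1\}$ and the $t_i$ are the positive zeros. By Bernoulli's inequality the $i$th factor is at most $t^{2/(1-t_i^2)}$. The exponents add up to $\rho_{j,d}'(1)$.

**Measures.** We write $\sigma$ for the uniform probability measure on the unit sphere of a Euclidean space. In dimension $N\ge2$, for a unit vector $v$ and $u\ge0$,
$$\sigma\{f:\operatorname{dist}(f,\mathbb Rv)\le u\}\le u^{N-1}.\tag{7}$$
We use the following standard facts [12, 13].

- If $F$ is 1-Lipschitz on the sphere, then $\sigma\{F>\mathbb EF+u\}\le2e^{-cNu^2}$.
- If $g$ is a standard Gaussian vector, then $\operatorname{Var}F(g)\le\mathbb E\|\nabla F(g)\|^2$ (the Poincaré inequality).
- If $\varphi$ has coefficients $\varphi_i$ in the orthonormal Hermite basis, then $\sum_i\varphi_i^2u^i\le\|\varphi\|_{1+u}^2$ for $0\le u\le1$, with the norm taken in Gaussian measure (hypercontractivity).

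By a *cone* we mean a set $\mathcal C$ closed under multiplication by real numbers. We write $\mathcal C_n$ for the set of sums of $n$ of its elements. Maurey's lemma (see [2]) states that a random vector $X$ with values in $\mathcal C$ satisfies
$$\operatorname{dist}(\mathbb EX,\mathcal C_n)\le n^{-1/2}\,\mathbb E\|X\|.\tag{8}$$

## 3. TWO GAUSSIAN CONSTRUCTIONS

In this section $H$ is a Euclidean space of dimension $m$. We perturb a Gaussian vector by one element of a dictionary and compare the two distributions. Second moment computations of this kind are standard in detection problems [16], and the hidden-direction distribution in Lemma 1 is of the type used in [6].

Let $\zeta$ be a standard normal variable. For $\beta\ge1$ choose $z$ with $\mathbb P(|\zeta|>z)=e^{-\beta}$, and put
$$b(\beta)=\mathbb E(\zeta^2\mid|\zeta|>z)-1 .$$
The normal tail estimate gives $b(\beta)=(2+o(1))\beta$ as $\beta\to\infty$.

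**LEMMA 1.** *Let $\mathcal Z\subset H$ be a set of unit vectors. Let $Z,Z'$ be independent and identically distributed in $\mathcal Z$, with $\mathbb EZ\otimes Z=I/m$. Put $b=b(\beta)$, $u=|\langle Z,Z'\rangle|$ and $\Theta=\mathbb E\,u^3e^{\beta\min(2u,1)}$. For $w\ge0$ define*
$$F_n(y)=\inf\Big\{\Big\|y-\sum_{i=1}^nc_iz_i\Big\|^2+w^2\sum_{i=1}^nc_i^2:\ c_i\in\mathbb R,\ z_i\in\mathcal Z\Big\}.$$
*Then a standard Gaussian vector $g$ in $H$ satisfies*
$$\frac{\mathbb EF_n(g)}m\le\Big(1+\frac bm\Big)^{-n}+\frac{w^2(b+2)+2e\sqrt{m\beta^3\Theta}}{b}.$$

*Proof.* Let $\varphi=e^\beta1_{\{|\cdot|>z\}}$, and let $\xi$ have density $\varphi$ with respect to the normal law. Take $g,Z,\xi$ independent and set
$$Y=g+(\xi-\langle g,Z\rangle)Z .$$
Write $e_n=\mathbb EF_n(g)$. Since $Y$ differs from $g$ by one dictionary term,
$$\mathbb EF_{n+1}(Y)\le e_n+w^2(b+2).\tag{9}$$

The density of $Y$ with respect to the law of $g$ is $\mathbb E_Z\varphi(\langle y,Z\rangle)$. The function $\varphi$ is even, with $\varphi_0=1$ and $\varphi_2=b/\sqrt2$. Since $\mathbb EZ\otimes Z=I/m$, the density equals
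$$1+\frac b{2m}(\|y\|^2-m)+R(y),\qquad \mathbb ER(g)=0,\quad\mathbb ER(g)^2=\sum_{i\ge4}\varphi_i^2\,\mathbb Eu^i .$$
Hypercontractivity gives
$$\sum_i\varphi_i^2u^i\le e^{2\beta u/(1+u)}\le e^{\beta\min(2u,1)}.$$
If $u\le1/\beta$, the same inequality at the point $1/\beta$ gives $\sum_{i\ge4}\varphi_i^2u^i\le e^2(\beta u)^3$. If $u>1/\beta$, then $(\beta u)^3>1$. Together these yield $\mathbb ER(g)^2\le e^2\beta^3\Theta$.

The function $F=F_{n+1}$ is homogeneous of degree two. Polar coordinates therefore give
$$\mathbb EF(g)(\|g\|^2-m)=2\,\mathbb EF(g).$$
Further, $\sqrt F$ is 1-Lipschitz and $F(y)\le\|y\|^2$, so $\operatorname{Var}F(g)\le4m$. Consequently
$$\mathbb EF_{n+1}(Y)\ge(1+b/m)e_{n+1}-2e\sqrt{m\beta^3\Theta}.$$
Combine this with (9) and iterate from $e_0=m$. ∎

The second construction approximates a given vector rather than a random one.

**LEMMA 2.** *Let $X,X'$ be independent, identically distributed, bounded random vectors in a cone $\mathcal C\subset H$. Let $\tau>0$ be such that $\Gamma=\tau^{-1}\mathbb EX\otimes X\succeq I$. Put*
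$$y=\frac2\tau\mathbb EX,\qquad Q^2=\sum_{i\ge3}\frac{\mathbb E\langle X,X'\rangle^i}{i!}.$$
*Then*
$$\operatorname{dist}(y,\mathcal C_{2n})\le(1+\tau/2)^{-n}\big(\|y\|+\sqrt{\operatorname{tr}\Gamma}\big)+\frac2\tau\|\Gamma\|^{1/2}Q.$$

*Proof.* Let $G$ be a centered Gaussian vector with covariance $\Gamma$, independent of $X$. Put $F_n=\operatorname{dist}(\cdot,\mathcal C_n)$ and $e_n=\mathbb EF_n(y+G)$.

The density of $G+X$ with respect to the law of $G$, evaluated at $G$, is
$$\mathbb E_X\exp\big(\langle\Gamma^{-1}X,G\rangle-\tfrac12\langle\Gamma^{-1}X,X\rangle\big).$$
Its Hermite component of order $i$ has squared norm
$$\frac{\|\mathbb E(\Gamma^{-1/2}X)^{\otimes i}\|^2}{i!}\le\frac{\|\mathbb EX^{\otimes i}\|^2}{i!}=\frac{\mathbb E\langle X,X'\rangle^i}{i!}.$$
Writing out the components of orders at most two, we find that the density is $1+\frac\tau2S+R$, where
$$S=\langle\Gamma^{-1}G,y+G\rangle-m,\qquad\mathbb ER=0,\qquad\mathbb ER^2\le Q^2 .$$

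Now $S$ is the derivative at $t=1$ of the logarithm of the Lebesgue density of $t(y+G)$, evaluated at $y+G$. Since $F_{n+1}$ is homogeneous of degree one, it follows that $\mathbb EF_{n+1}(y+G)S=e_{n+1}$. The Poincaré inequality gives $\operatorname{Var}F_{n+1}(y+G)\le\|\Gamma\|$. Hence
$$e_n\ge\mathbb EF_{n+1}(y+G+X)\ge(1+\tau/2)e_{n+1}-\|\Gamma\|^{1/2}Q .$$
Iteration bounds $e_n$ by the asserted quantity. Finally, $2F_{2n}(y)\le F_n(y+G)+F_n(y-G)$, so $F_{2n}(y)\le e_n$. ∎

## 4. MAIN RESULTS

For $0<\varepsilon<1$ put
$$N(d,s,\varepsilon)=\frac{D}{s/d+d+dL/\log(1/\varepsilon)},\qquad N_0(d,s)=\frac D{s/d+dL}.$$

**THEOREM 1.** *There are absolute constants $c,C>0$ with the following property. Let $d,s\ge2$ and $0<\varepsilon\le1/2$, and let $\sigma$ be the uniform measure on the unit sphere of $\mathcal P_s$ or of $\Phi_s$.*

(i) *If $n\le cN(d,s,\varepsilon)$, then $\sigma\{f:\operatorname{dist}(f,M_n)\le\varepsilon\}\le\varepsilon^{D/12}$.*

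(ii) *If $n\ge CN(d,s,\varepsilon)$, then $\sigma\{f:\operatorname{dist}(f,M_n)>\varepsilon\}\le\frac12e^{-cD/\sqrt\kappa}$.*

If $n\ge1$ in (i), then $D\ge1/c$, so the probability there is less than $1/2$. This gives the statement in the abstract.

**THEOREM 2.** *There is an absolute constant $C$ with the following property. If $d,s\ge2$, $0<\varepsilon\le1/2$ and $n\ge CN(d,s,\varepsilon/(1+L))$, then*
$$\operatorname{dist}(f,M_n)\le\varepsilon\|f\|\qquad\text{for all } f\in\mathcal P_s .$$

The ratio $N(d,s,\varepsilon/(1+L))/N(d,s,\varepsilon)$ is at most $1+\log(1+L)/\log(1/\varepsilon)$. In particular, for $\varepsilon\le1/(1+L)$ the worst and the typical polynomial need the same number of ridge functions up to an absolute factor.

Let $M_n^K$ consist of the sums $\sum_{i=1}^nh_i$ of ridge functions with $\sum_i\|h_i\|^2\le K^2$.

**THEOREM 3.** *Let $d,s\to\infty$ with $s=o(d^2\log d)$, and suppose that*
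$$\frac{nd\log\kappa}{2D}\to t\in(0,\infty).$$
*Let $f$ be uniformly distributed on the unit sphere of $\mathcal P_s$.*

(i) *If $K\to\infty$ and $\log\log K=o(\log\kappa)$, then $\operatorname{dist}(f,M_n^K)\to e^{-t}$ in probability.*

(ii) *If $s\le d$, then $e^{-2t}-o(1)\le\operatorname{dist}(f,M_n)\le e^{-t}+o(1)$ with probability tending to one.*

An optimal code with $tD$ nats describes a random point of the unit sphere of $\mathbb R^D$ with limiting error $e^{-t}$. Part (i) says that $M_n^K$ performs like an optimal code with $\frac{nd}2\log\kappa$ nats.

**COROLLARY 1.** *Consider approximation within $1/2$ on a subset of measure at least $1/2$ of the unit sphere of $\mathcal P_s$. Up to absolute constants, the least number of fixed directions divided by the least number of free directions is $(s+d^2\log\kappa)/(s+d)$.*

Indeed, $m_s$ fixed directions suffice. Conversely, the mean squared distance to a subspace of dimension $q$ is $1-q/D$. So $q\ge3D/8$ is necessary, and (2) gives $n\ge cm_s$. It remains to divide $m_s$ by $N_0(d,s)$.

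The class $\mathcal B^r$ of [15] consists of the sums $\sum_{s=2,4,8,\dots}f_s$ with $f_s\in\Phi_s$ and $\|f_s\|\le(s/2)^{-r}$. Its uniform measure $\mu$ is the product of the normalized Lebesgue measures on these balls. For $s=1,2,4,\dots$, the distance from $\mathcal B^r$ to $\mathcal P_s$ is
$$E_s=s^{-r}(1-4^{-r})^{-1/2}.$$
We consider the error level $\sqrt{E_{s/2}E_s}=2^{r/2}E_s$.

**COROLLARY 2.** *Let $r>0$, $d\ge2$ and $s\in\{2,4,8,\dots\}$. The following hold with constants depending only on $r$.*

(i) *If $n\le c_rN_0(d,s)$, then $\mu\{f:\operatorname{dist}(f,M_n)\le2^{r/2}E_s\}\le C_re^{-c_rD}$.*

(ii) *If $n\ge C_rN_0(d,s)$, then the same set has measure at least $1-\frac12e^{-c_rD/\sqrt\kappa}$.*

(iii) *If $n\ge C_rN_0(d,s)\log(2+L)$, then the same set is all of $\mathcal B^r$.*

The proofs need three more lemmas. When a single degree $j$ is considered, we write
$$m=m_j,\qquad k=\min(d,j),\qquad\ell=\log k,\qquad A=A_{j,d},\qquad\rho_i=\rho_{j-i,d+2i}.$$
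Note that $j\le A\le j^2$. If $k\ge\kappa_0$, then $m\ge d^4/24$, and $A/2\le A_{j-i,d+2i}\le A$ for $i=1,2$.

**LEMMA 3.** *If $k\ge\kappa_0$, then $|\rho_{j,d}(t)|\le\max(|t|^A,d^{-30})$ on $[-1,1]$.*

*Proof.* Write $\rho=\rho_{j,d}$, let $t_1$ be its largest zero, and put $x_1=1-t_1^2$. By (6) and parity, it is enough to consider $0\le t\le t_1$.

The equation $(1-t^2)\rho''-(d+1)t\rho'+j(j+d)\rho=0$ shows that Sonine's function
$$\rho^2+\frac{(1-t^2)\rho'^2}{j(j+d)}$$
increases on $[0,1]$. The point $t_1$ lies to the right of all zeros of $\rho_1$, so (6) applies to $\rho_1(t_1)$. We obtain
$$\rho(t)^2\le\frac{Ax_1}{d+1}\rho_1(t_1)^2\le\frac{Ax_1}{d+1}(1-x_1)^{A/2}\le(1-x_1)^{A/4}.\tag{10}$$

The function $v(\theta)=(\sin\theta)^{d/2}\rho(\cos\theta)$ satisfies
$$v''+\Big((j+d/2)^2-\frac{d(d-2)}{4\sin^2\theta}\Big)v=0 .$$
It is positive on $(0,\arccos t_1)$ and vanishes at both ends. So $v''<0$ somewhere in this interval, and therefore $x_1\ge d(d-2)/(2j+d)^2$.

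If $j\ge\sqrt d$, this gives $Ax_1\ge ck\ge c\sqrt d$. If $j<\sqrt d$, it gives $1-x_1\le10/\sqrt d$, while $A\ge\kappa_0$. In both cases the right side of (10) is at most $d^{-60}$. ∎

Let $W_a\subset V_j$ be the span of $Z_a$ and its derivatives $\partial_uZ_a$, $u\perp a$. Let $\Pi_a$ be the orthogonal projection onto $W_a$, and put $\omega(a,b)=\|\Pi_a\Pi_b\|$.

Differentiating (3), with $t=a\cdot b$, $u\perp a$ and $v\perp b$, gives
$$\langle\partial_uZ_a,Z_b\rangle=\rho_0'(t)\,u\cdot b,\qquad\langle\partial_uZ_a,\partial_vZ_b\rangle=\rho_0'(t)\,u\cdot v+\rho_0''(t)(u\cdot b)(v\cdot a).\tag{11}$$
In particular, $\partial_uZ_a\perp Z_a$ and $\|\partial_uZ_a\|^2=A|u|^2$. Integration by parts on the sphere now yields
$$\mathbb E\,\Pi_a=\frac1m\Big(I+\frac\Lambda A\Big)\preceq\frac{d+2}mI.\tag{12}$$

**LEMMA 4.** *Let $0<\eta\le1/4$, $k\ge\kappa_0(\eta)$, $j\le d^3$ and $\beta=(\frac12-\eta)d\ell$. Then*
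$$m\,\mathbb E\,\omega^3e^{\beta\min(2\omega,1)}\le d^{-17}.$$

*Proof.* Put $t=a\cdot b$ and $x=1-t^2$. By (11) and Lemma 3,
$$\omega\le|\rho_0|+(1+2\sqrt{Ax})|\rho_1|+Ax|\rho_2|\le3(1+Ax)\max(|t|^{A/2},d^{-30}).$$
We have $(1+Ax)|t|^{A/4}\le(1+Ax)e^{-Ax/8}\le8$ and $A\le d^6$. Hence
$$\omega\le\max(24|t|^{A/4},d^{-20}).\tag{13}$$
We divide the expectation into three parts.

*The part $\omega\le d^{-20}$.* Since $\operatorname{tr}\Pi_a=d$, (12) gives
$$\mathbb E\omega^2\le\operatorname{tr}\big((\mathbb E\Pi_a)^2\big)\le2d^2/m.$$
This part therefore contributes at most $4d^{-18}$.

*The part $\omega>d^{-20}$, $\omega\ge k^{-80}$.* Here (13) implies $x\le2\log(1/|t|)\le C\ell/A$. Also
$$m\le\Big(\frac{e(j+d)}{d-1}\Big)^{d-1},\qquad\frac{(j+d)^2}{(d-1)^2A}\le\frac Ck .$$
By (7), the contribution is at most
$$me^\beta(C\ell/A)^{(d-1)/2}\le k^{(1/2-\eta)d}(C\ell/k)^{(d-1)/2}\le e^{-d}.$$

*The part $d^{-20}<\omega<k^{-80}$.* This part is empty unless $k=j<d^{1/4}$. In that case $m\le d^j\le\exp(d^{1/4}\log d)$. We may assume $A\ge640$, so (13) gives
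$$t^2\ge\tfrac12\omega^{1/80}\ge\tfrac12d^{-1/4},\qquad2\beta\omega\le d\ell k^{-79}\omega^{1/80}\le dt^2/8 .$$
The even moments of $\sqrt d\,t$ are at most those of a standard normal variable, so $\mathbb Ee^{dt^2/4}\le\sqrt2$. The contribution is thus at most $\sqrt2\,m\exp(-d^{3/4}/16)\le d^{-20}$. ∎

The lower bounds use sign counting, as in [14, 15]. It is essential that the linear parameters do not contribute a power of the degree.

**LEMMA 5.** *Let $V$ be a Euclidean space of dimension $N\ge2$. Let $\Psi(c,v)\in V$ be linear in $c\in\mathbb R^q$ and polynomial of degree at most $\nu$ in $v\in\mathbb R^{q'}$, where $\nu\ge1$. If $1\le q+q'\le p\le N$ and $0<\varepsilon,\delta<1$, then*
$$\sigma\{f:\operatorname{dist}(f,\operatorname{range}\Psi)\le\varepsilon\}\le\nu^{q'}\Big(\frac{CN}{p\delta^2}\Big)^p(\varepsilon+\delta)^{N-1}.$$

*Proof.* We may assume $\Psi\ne0$. There are $Q=\lceil CN\delta^{-2}\rceil$ linear functionals whose signs distinguish any two unit vectors at distance greater than $\delta$. Indeed, the functionals that strictly separate two such vectors form a set of spherical measure at least $\delta/\pi$. These sets form a family of VC dimension $O(N)$. By the net theorem of Haussler and Welzl [11], some set of $O(N\delta^{-1}\log(2/\delta))$ points meets all of them.

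Compose these functionals with $\Psi$, and discard the compositions that vanish identically. Let $J$ be the number of sign vectors without zero entries taken by the remaining polynomials. By linearity in $c$, each of these vectors is taken with $c\in(-1,1)^q$.

Substitute $c_i=T_\nu(u_i)$, where $T_\nu$ is the Chebyshev polynomial, and adjoin the polynomials $1-T_\nu(u_i)^2$. The set $\{|T_\nu|<1\}$ has $\nu$ components, and each is mapped onto $(-1,1)$. So the set where none of our polynomials vanishes has at least $\nu^qJ$ components.

Warren's theorem [20] bounds the number of such components by $(C\nu'Q'/p')^{p'}$, for at most $Q'$ polynomials of degree at most $\nu'$ in $p'\le Q'$ variables. We apply it with $\nu'=2\nu$, $Q'=2Q$ and $p'=q+q'$. Since $(CQ/p)^p$ increases with $p$ for $p\le N$, we get
$$J\le\nu^{q'}(CQ/p)^p.$$

The parameters at which no remaining polynomial vanishes are dense. Hence the unit vectors in the closure of the cone $\operatorname{range}\Psi$ lie within $\delta$ of $J$ unit vectors. Every $f$ in the set under consideration is within $\varepsilon+\delta$ of one of the corresponding lines. Now apply (7). ∎

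### 4.1. Proof of Theorem 1

Let $V$ be $\mathcal P_s$ or $\Phi_s$. Then $\dim V\ge D/2$ and $\dim V-1\ge D/3$.

*The lower bound.* For later use we prove (i) for all $\varepsilon\le\varepsilon_0<1$, with $c$ depending on $\varepsilon_0$.

The projection of $M_n$ onto $V$ is contained in the projection of the family
$$\sum_{j\le s:\ m_j\le n}y_j+\sum_{j\le s:\ m_j>n}\ \sum_{i=1}^nc_{ij}\,\rho_{j,d}(a_i\cdot x),\qquad y_j\in V_j,\ a_i\in\mathbb R^d.$$
By (2), this family has at most $4D\sqrt{n/m_s}$ linear parameters. It has degree at most $s$ in the remaining $nd$ parameters. Thus, whenever $nd+4D\sqrt{n/m_s}\le p\le\dim V$, Lemma 5 gives
$$\sigma\{\operatorname{dist}(f,M_n)\le\varepsilon\}\le s^{nd}\Big(\frac{CD}{p\delta^2}\Big)^p(\varepsilon+\delta)^{\dim V-1}.\tag{14}$$

Let $n\le cN(d,s,\varepsilon)$. Then $nd\le cD$ and $n\le cm_s$, so we can take $p=5\sqrt c\,D$. Take also $\delta=\sqrt\varepsilon-\varepsilon$. The last factor in (14) is at most $\varepsilon^{D/6}$. The middle factor is at most $\varepsilon^{-D/24}$ if $c$ is small enough.

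For the first factor we distinguish two cases. If $s\le d^3$, then $\log s\le3L$, and so $nd\log s\le3cD\log(1/\varepsilon)$. If $s>d^3$, then $d\log s\le3s/d$, and so $nd\log s\le3cD$. In both cases $s^{nd}\le\varepsilon^{-D/24}$ for small $c$. This proves (i).

*The upper bound.* If $\kappa<2\kappa_0$, or $s>d^3$, or $\varepsilon<\kappa^{-1/4}$, then $dL/\log(1/\varepsilon)\le C(s/d+d)$. In these cases (4) gives exact representation. We may therefore assume
$$\kappa\ge2\kappa_0,\qquad s\le d^3,\qquad\varepsilon\ge\kappa^{-1/4}.\tag{15}$$
By (4) again, it is enough to prove (ii) for $n\ge CD\log(1/\varepsilon)/(dL)$.

Let $s/2<j\le s$, so that $\kappa/2\le k\le\kappa$. Apply Lemma 1 in $V_j$ with $Z=Z_a$ and $\beta=(\frac12-\eta)d\ell$. Since $|\langle Z_a,Z_b\rangle|\le\omega(a,b)$, Lemma 4 gives $m\Theta\le d^{-17}$. Recall that $b(\beta)\sim2\beta$, and note that $d\ell/m\to0$ as $k\to\infty$. For $k\ge\kappa_0(\eta)$ and every $n_j\ge0$ we obtain
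$$\frac{\mathbb EF_{n_j}(g)}{m_j}\le\exp\Big(-(1-3\eta)\frac{n_jdL}{m_j}\Big)+2w^2+d^{-5}.\tag{16}$$

Take $w=0$, $\eta=1/4$ and $n_j=\lceil Cm_j\log(1/\varepsilon)/(dL)\rceil$. The right side of (16) is then at most $\varepsilon^2/4$. Approximate each component of degree $j>s/2$ separately, and represent the remaining part exactly by (5). This uses at most $CD\log(1/\varepsilon)/(dL)$ ridge functions.

Passing to polar coordinates, we find $\int\operatorname{dist}(f,M_n)^2\,d\sigma\le\varepsilon^2/4$. Concentration on the sphere bounds the measure in (ii) by $2\exp(-cD\varepsilon^2)$. By (15), this is at most $\frac12\exp(-c'D/\sqrt\kappa)$. ∎

### 4.2. Proof of Theorem 2

As above, we may assume (15). By (4) and (5), it is enough to approximate each unit vector $f\in V_j$, $s/2<j\le s$, within $\varepsilon$ by at most
$$\frac{Cm\log(\ell/\varepsilon)}{d\ell}\tag{17}$$
multiples of the vectors $Z_a$.

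Let $\Sigma_n\subset V_j$ be the closure of the set of combinations of $n$ vectors $Z_a$. Taking difference quotients shows that $W_a\subset\Sigma_2$. We split $f$ into three parts and approximate each within $\varepsilon/3$. Note that $\varepsilon\ge d^{-1/4}$.

*Step 1: the low harmonics.* Let $f_0$ be the sum of the harmonic components of $f$ of degree at most $j/2$. Put
$$\psi(\lambda)=(1-\lambda/\lambda_j)(1-\lambda/\lambda_{j-2}),\qquad\widetilde Z_a=\psi(\Lambda)Z_a.$$
With $\Delta_S$ acting on $a$, we have
$$(\Delta_S+\lambda_j)(a\cdot x)^j=j(j-1)|x|^2(a\cdot x)^{j-2}.$$
Applying this twice shows that the leading term of $\widetilde Z_a$ is a multiple of $|x|^4(a\cdot x)^{j-4}$. The form $|x|^4$ is a combination of the $d^2$ powers $x_i^4$ and $(x_i\pm x_{i'})^4$, $i<i'$. Each product $(v\cdot x)^4(a\cdot x)^{j-4}$ is a limit of combinations of five $j$th powers. Hence $\widetilde Z_a\in\Sigma_{5d^2}$.

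We next estimate the norm of $\widetilde Z_a$. Let $\mathcal I$ be a random integer such that $m\,\mathbb P(\mathcal I=i)$ is the multiplicity of $\lambda_{j-2i}$. With $z=j/(j+d-1)$, we have
$$\mathbb P(\mathcal I\ge i)=m_{j-2i}/m_j\le z^{2i}\qquad(0\le i\le j/2).$$
The value $\psi(\lambda_{j-2i})$ is zero for $i=0,1$, and lies in $[0,(4i/j)^2]$ for $i\ge2$. By (3),
$$\mathbb E\|\widetilde Z_a\|^2=\frac{\operatorname{tr}\psi(\Lambda)^2}m\le\frac C{j^4}\sum_{i\ge2}i^3z^{2i}\le\frac{Cz^4}{j^4(1-z)^4}\le\frac C{d^4}.$$

On the harmonics of degree at most $j/2$ we have $\psi(\Lambda)\succeq I/9$. Thus $f_0=\psi(\Lambda)h$ with $\|h\|\le9$. By (3),
$$f_0=\mathbb E\,m\langle h,Z_a\rangle\widetilde Z_a,\qquad\mathbb E\|m\langle h,Z_a\rangle\widetilde Z_a\|\le C\sqrt m/d^2.$$
By (8), $f_0$ lies within $\varepsilon/3$ of $\Sigma_n$ for
$$n=5d^2\lceil Cm/(d^4\varepsilon^2)\rceil\le Cm/(d\ell).$$

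*Step 2: the large tangent vectors.* Put
$$f_1=f-f_0,\qquad u(a)=\langle\Lambda^{-1}f_1,Z_a\rangle,\qquad Y_a=m\,\partial_{\nabla u(a)}Z_a\in W_a.$$
Integration by parts and (3) give
$$\mathbb EY_a=f_1,\qquad\mathbb E\|Y_a\|^2=mA\langle\Lambda^{-1}f_1,f_1\rangle\le4m/d,\tag{18}$$
because $\lambda_l\ge j(j+d)/4$ for $l>j/2$.

Set $T=12\varepsilon^{-1}\sqrt{m\ell/d}$. Let $Y_a^*=Y_a1_{\{\|Y_a\|\le T\}}$ and $f_2=\mathbb EY_a^*$. Then $\mathbb E\|Y_a-Y_a^*\|\le4m/(dT)$. By (8), $f_1-f_2$ lies within $\varepsilon/3$ of $\Sigma_{2n}$ for $n=\lceil m/(d\ell)\rceil$.

*Step 3: the bounded tangent vectors.* For a unit vector $v$, the Cauchy–Schwarz inequality, (12) and (18) give
$$\langle f_2,v\rangle^2\le\mathbb E\|Y_a\|^2\ \mathbb E\|\Pi_av\|^2\le8.$$
Hence $\|f_2\|\le3$.

Let $\beta=d\ell/4$ and $\tau=\beta/(2m)$. Given a uniform direction $a$, let $X$ equal
$$\sqrt\beta\,Z_a,\qquad-\sqrt\beta\,Z_a,\qquad\sqrt\beta\,Y_a^*/T$$
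with probabilities $\frac14,\frac14,\frac12$. Then $X\in W_a\subset\Sigma_2$ and $\|X\|^2\le\beta$. In the notation of Lemma 2, (3) and (12) imply
$$I\preceq\Gamma\preceq(2d+4)I,\qquad\operatorname{tr}\Gamma\le2m,\qquad y=\frac{\varepsilon\sqrt m}{3\ell}f_2.$$
Since $|\langle X,X'\rangle|\le\beta\omega$, Lemma 4 gives $Q^2\le\beta^3d^{-17}/m$. Lemma 2, with $\mathcal C=\Sigma_2$, now yields
$$\operatorname{dist}(f_2,\Sigma_{4n})\le\frac{3\ell}\varepsilon\Big(3(1+\tau/2)^{-n}+d^{-6}\Big).$$
This is at most $\varepsilon/3$ for $n=\lceil C\tau^{-1}\log(\ell/\varepsilon)\rceil$. Adding the three approximants proves (17). ∎

### 4.3. Proof of Theorem 3

The assumptions imply that $s\le d^3$ eventually, that $nd=o(D)$, and that $n=o(m_s)$. Hence
$$p:=nd+4D\sqrt{n/m_s}=o(D).$$
For fixed $\delta$, the factor $(CD/(p\delta^2))^p$ in Lemma 5 is therefore $e^{o(D)}$.

*The upper bounds.* Let $F(f)$ be the infimum of
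$$\Big\|f-\sum_{i=1}^n h_i\Big\|^2+K^{-2}\sum_{i=1}^n\|h_i\|^2$$
over all ridge functions $h_1,\dots,h_n$. Apply (16) with $w=1/K$ and $n_j=\lfloor nm_j/D\rfloor$ for $s/2<j\le s$. Approximate the other components by zero; by (1), their contribution tends to zero. Since $\eta$ is arbitrary,
$$\int F\,d\sigma\le e^{-2t}+o(1).$$

The function $\sqrt F$ is 1-Lipschitz. So $F(f)\le e^{-2t}+o(1)<1$ with probability tending to one. When $F(f)<1$, every representation close enough to the infimum belongs to $M_n^K$. This proves the upper bounds in (i) and (ii).

*The lower bound in (ii).* Here $s=\kappa$, so (14) bounds the probability of an error at most $\varepsilon$ by $e^{(2t+o(1))D}(\varepsilon+\delta)^{D-1}$. This tends to zero if $\varepsilon+\delta<e^{-2t}$.

*The lower bound in (i).* We replace each ridge function by a Taylor polynomial of low degree in its direction. Low-degree approximation is used for a related purpose in [7]. We choose the centers of expansion at random, which prevents the $n$ remainders from adding up coherently.

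Put $A_*=s(s+d)/(d-1)$ and $\theta=1/(2\sqrt{A_*})$. Distances on $S^{d-1}$ are geodesic in what follows. For $a'\in S^{d-1}$, let $Z^j(a';v)$ be the Taylor polynomial of degree $\nu$ at $v=0$ of the map $v\mapsto Z^j_{\exp_{a'}v}$, where $v\perp a'$.

Let $a(z)$ be a great circle parametrized by arc length, and continue $Z^j_{a(z)}$ to complex $z$. By (3) and (6), for $j\le s$,
$$\|Z^j_{a(z)}\|^2=\rho_{j,d}(\cosh(2\operatorname{Im}z))\le\exp\big(2A_*(\operatorname{Im}z)^2\big).$$
Cauchy's estimate on the disc of radius $2\theta$ gives
$$\|Z^j_{\exp_{a'}v}-Z^j(a';v)\|\le e\,2^{-\nu}\qquad(|v|\le\theta).\tag{19}$$

The same remainder bound holds for the zonal harmonics $z\mapsto\rho_{l,d-2}(\cos z)$, $l\le s$, expanded at any real point. Indeed, their cosine coefficients are nonnegative, so (6) gives
$$|\rho_{l,d-2}(\cos z)|\le\rho_{l,d-2}(\cosh\operatorname{Im}z)\le\exp\big(A_*(\operatorname{Im}z)^2/2\big).$$

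Now fix $a$, choose $a'$ uniformly in the cap of radius $\theta$ about $a$, and write $a=\exp_{a'}v$ with $|v|\le\theta$. We claim that
$$\mathbb E\big(Z^j_a-Z^j(a';v)\big)=UZ^j_a,\qquad\|U\|\le e\,2^{-\nu},\tag{20}$$
where the operator $U$ on $\mathcal P_s$ does not depend on $a$.

To see this, pair the left side with an element of $V_j$ that corresponds to a spherical harmonic $Y$ of degree $l$. The result is an averaged Taylor remainder of $Y$. This functional is invariant under the rotations fixing $a$. So $Y$ may be replaced by its average over these rotations, which is $b\mapsto Y(a)\rho_{l,d-2}(a\cdot b)$. The functional thus equals $u_lY(a)$, where $u_l$ is independent of $a$ and $|u_l|\le e\,2^{-\nu}$. This proves (20).

Fix $\varepsilon,\delta>0$ with $\varepsilon+2\delta<e^{-t}$. Choose $\nu=O_\delta(\log K)$ such that $e\,2^{-\nu}(2+2K)\le\delta$. Suppose that $\|f-h\|<\varepsilon$ for some $h\in M_n^K$. After projecting onto $\mathcal P_s$, we may write
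$$h=\sum_{i=1}^n\sum_{j\le s}c_{ij}Z^j_{a_i},\qquad\sum_{i,j}c_{ij}^2\le K^2,\qquad\|h\|\le2.$$
Choose centers $a_i'$ independently as above, with $a_i=\exp_{a_i'}v_i$, and put $h'=\sum c_{ij}Z^j(a_i';v_i)$.

By (20), the mean of $h-h'$ is $Uh$. By independence, (19) and the orthogonality of the spaces $V_j$, its variance is at most $e^24^{-\nu}K^2$. Chebyshev's inequality gives $\|h-h'\|\le\delta$ with probability at least $3/4$.

For a list of centers $\mathbf a'$, let $\mathcal T(\mathbf a')$ be the set of all sums $\sum c_{ij}Z^j(a_i';v_i)$, with arbitrary $c_{ij}$ and $v_i$. Enlarge this family by allowing an arbitrary component in $V_j$ whenever $m_j\le n$. Then (2) and Lemma 5 give, for each fixed $\mathbf a'$,
$$\sigma\{\operatorname{dist}(f,\mathcal T(\mathbf a'))\le\varepsilon+\delta\}\le\nu^{nd}e^{o(D)}(\varepsilon+2\delta)^{D}=e^{o(D)}(\varepsilon+2\delta)^D.\tag{21}$$
The last equality uses $\log\nu=o(L)$.

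It remains to account for the choice of centers. Take a $\theta$-net $\mathcal A$ of $S^{d-1}$ with $|\mathcal A|\le(C/\theta)^d$. We have
$$n\sim\frac{2tD}{dL},\qquad D\ge\Big(\frac{s+d}d\Big)^d,\qquad\frac{A_*d^2}{(s+d)^2}\le2\kappa .$$
Thus $|\mathcal A|/n\le(C\kappa)^{d/2}$ eventually. The number of multisets of $n$ points of $\mathcal A$ is at most
$$\big(e(1+|\mathcal A|/n)\big)^n\le e^{(t+o(1))D}.\tag{22}$$

For each multiset $\alpha$, fix an ordering. Let $\pi_\alpha$ be the product of the uniform measures on the caps of radius $2\theta$ about its points. Doubling the radius of a cap multiplies its measure by at most $2^d$. So for every $f$ with $\operatorname{dist}(f,M_n^K)<\varepsilon$ there is an $\alpha$ such that
$$\pi_\alpha\{\mathbf a':\operatorname{dist}(f,\mathcal T(\mathbf a'))\le\varepsilon+\delta\}\ge\tfrac34\,2^{-nd}.$$
Sum over $\alpha$ and integrate in $f$. By Fubini's theorem, (21) and (22),
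$$\sigma\{\operatorname{dist}(f,M_n^K)<\varepsilon\}\le e^{(t+o(1))D}(\varepsilon+2\delta)^D\to0 .$$
This completes the proof. ∎

### 4.4. Proof of Corollary 2

Projections onto the spaces $\Phi_{s'}$ preserve $M_n$. Hence
$$\operatorname{dist}(f,M_n)^2\ge\sum_{s'=s,2s,4s,\dots}\operatorname{dist}(f_{s'},M_n)^2 .$$
By (1), doubling $s$ at least doubles $D$. It at most doubles $s/d+dL$, so $N_0(d,s')\ge N_0(d,s)$ for these $s'$.

Apply the lower bound of Section 4.1 to $f_{s'}/\|f_{s'}\|$, with $\varepsilon=\varepsilon_0=2^{-r/4}$. Note also that $\|f_{s'}\|\le2^{-r/4}(s'/2)^{-r}$ has probability $2^{-r(\dim\Phi_{s'})/4}$. Summing over $s'$, we find that outside a set of measure $C_re^{-c_rD}$,
$$\operatorname{dist}(f_{s'},M_n)>2^{-r/2}(s'/2)^{-r}\qquad\text{for all }s'=s,2s,\dots.$$
These inequalities give $\operatorname{dist}(f,M_n)^2>2^rE_s^2$, which proves (i).

For (ii) and (iii), choose $\varepsilon_r\le1/2$ with $4^r\varepsilon_r^2\le2^r-1$. Represent the part of $f$ in $\mathcal P_{s/2}$ exactly, by (5). Approximate $f_s$ with relative error $\varepsilon_r$, using Theorem 1(ii) for (ii) and Theorem 2 for (iii). The total squared error is at most $E_s^2+\varepsilon_r^2(s/2)^{-2r}\le2^rE_s^2$. ∎
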